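# Approximate No-Regret M♮-Concave Function Maximization: Constant-Factor and Exponential-Query Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

An M♮-concave function can be maximized exactly in polynomial time. Oki and Sakaue (2024) showed that this tractability is lost in the adversarial online setting, where no polynomial-time learner has $\mathrm{poly}(N)\,T^{1-c}$ regret over $T$ rounds on $N$ elements. We strengthen their theorem from exact to approximate regret. In the same full-information setting, for every constant $\alpha>\sqrt{2/3}\approx0.8165$, the $\alpha$-regret is linear in $T$ unless the learner makes $\exp(\Omega(\sqrt N))$ value queries. This needs no complexity assumption, and the ratio is below the $0.8746$ inherited from maximum directed cut under the Unique Games Conjecture. For some constant $\alpha<1$, we raise the query bound to $2^{\Omega(N)}$, which is optimal up to the constant in the exponent, using only three distinct functions. For monotone functions under a cardinality constraint, we exclude every ratio above $e/(e+1)$ for learners with quasi-polynomially many queries.

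## 1 Introduction

M♮-concave functions are a central class in discrete convex analysis [17]. They include matroid rank functions and gross substitute valuations, and they form a subclass of submodular functions on which greedy maximization is exact.

Oki and Sakaue [18] asked whether this exactness survives when an adversary presents the functions one at a time. Their main negative result [18, Theorem 5.2] says that it does not. Even with full information and no constraint, a polynomial-time learner cannot have regret $\mathrm{poly}(N)\,T^{1-c}$ for any constant $c>0$.

The loss certified by their proof is of order $1/N$ per round. Their theorem therefore leaves room for an efficient learner that earns 99% of the best fixed reward. Algorithms for general submodular functions earn one half [20], and [18, Section 6] suggests that M♮-concavity might allow a better factor. This paper bounds how much it can help.

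### 1.1 Our contribution

As in [18], the learner accesses the functions through value oracles. Our lower bounds count only queries and allow unlimited computation.

In Section 4, we prove our main result (Theorem 4.1). In the setting of [18, Theorem 5.2], a learner with $\exp(o(\sqrt N))$ queries earns at most a $\sqrt{2/3}+o(1)$ fraction of the optimum, whatever the horizon. The proof clones each element of a hard submodular instance, which makes the function M♮-concave. A learner can exploit this by selecting only some of the clones, so we mix in cut functions that charge for doing so.

In Section 5, we show that $2^{\Omega(N)}$ queries are needed to avoid some constant-factor loss, even against three distinct functions (Theorem 5.1). The proof gives a constant-gap version of the oracle lower bound for 3-matroid intersection on which [18] relies.

In Section 6, we treat monotone functions, that is, gross substitute valuations, under a cardinality constraint. There we obtain the ratio $e/(e+1)\approx0.7311$ against quasi-polynomially many queries (Theorem 6.1).

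The table compares the bounds for the unconstrained setting.

| Result | Ratios excluded | Learners excluded | Assumption |
|---|---|---|---|
| [18, Theorem 5.2] | $1$ | polynomial time | none |
| From [15] | $>12/13$ | polynomial time | $\mathsf{NP}\not\subseteq\mathsf{BPP}$ |
| From [7] | $>0.87461$ | polynomial time | the above and Unique Games |
| Theorem 4.1 | $>\sqrt{2/3}$ | $\exp(o(\sqrt N))$ queries | none |
| Theorem 5.1 | $>1-\gamma$ for a constant $\gamma>0$ | $2^{\gamma N}$ queries | none |

### 1.2 Related work

The directed cut function of a single arc is M♮-concave. Feeding random arcs to a learner thus transfers the hardness of maximum directed cut [7, 15], which gives the two conditional rows above. We know of no smaller ratio previously established for this setting. Under a cardinality constraint, the hardness of maximum coverage [12] similarly gives the conditional bound $1-1/e$, which is attained for monotone functions [22]. Theorem 6.1 has a weaker ratio than this, but it is unconditional.

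Oracle lower bounds for exact 3-matroid intersection appear in [5, 9]. The closest work on approximation is the recent preprint [1]. It shows that, for large $k$, polynomially many independence queries cannot beat the ratio $(1/4+o(1))k$ for $k$-matroid intersection. Unconditional constant gaps for many matroids were therefore already known. Our additions are the explicit ratios for online learning and the $2^{\Omega(N)}$ bound with a constant gap for three matroids.

We borrow several ingredients. Section 4 uses the hidden-partition function of Feige, Mirrokni and Vondrák [13]. The cloning operation is the classical passage from an integer polymatroid to its natural matroid [11, 16]. Section 5 combines elementary split matroids [4] with locally testable codes [8, 19]. Split matroids built from codes also appear in [2], for extension complexity. Section 6 combines a variant of the matroids of Balcan and Harvey [3], a partition gadget in the style of Feige [12], and the low-degree test of [6].

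## 2 Preliminaries

Let $V$ be a ground set of size $N$, and identify $\{0,1\}^V$ with $2^V$. We write $[n]=\{1,\dots,n\}$, $u_+=\max\{u,0\}$, and $\triangle$ for symmetric difference. A function $f:2^V\to\mathbb R$ is *M♮-concave* if, for all $X,Y\subseteq V$ and $i\in X\setminus Y$, the sum $f(X)+f(Y)$ is at most $f(X-i)+f(Y+i)$ or at most $f(X-i+j)+f(Y+i-j)$ for some $j\in Y\setminus X$.

We will use the following inequality for arbitrary sets, which can be checked element by element:

$$|X\setminus P|+|X'\setminus P'|\ \ge\ |(X\cup X')\setminus(P\cup P')|+|(X\cap X')\setminus(P\cap P')|.\tag{1}$$

### 2.1 Examples of M♮-concave functions

A function $r:2^V\to\mathbb Z$ is a *matroid rank function* if it is monotone and submodular and satisfies $0\le r(X)\le|X|$.

**Proposition 2.1** (see [21]). *Every matroid rank function is M♮-concave.*

The exchange inequality is preserved under positive scaling, under adding $a|X|+b$, and under adding elements on which the function does not depend. This gives two further examples.

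**Cuts of matchings.** Given a perfect matching on $V$, the number of its edges with exactly one end in $X$ is $2r(X)-|X|$, where $r$ counts the edges met by $X$. Since $r$ is the rank function of a partition matroid, this cut function is M♮-concave.

**Distance to a base.** For a matroid $M$ with rank function $r$, the Hamming distance from $X$ to the nearest base is $d_M(X)=|X|+r(V)-2r(X)$. Hence $1-d_M/N$ is M♮-concave with values in $[0,1]$. This is the function used in [18].

### 2.2 Basic setup

An oblivious adversary fixes M♮-concave functions $f^1,\dots,f^T:2^V\to[0,1]$. In round $t$, the learner picks $X^t\in\mathcal X=\{X:|X|\le K\}$ and then receives a value oracle for $f^t$. Except in Section 6, we take $K=N$, so there is no constraint. Define

$$\mathrm{OPT}=\max_{X\in\mathcal X}\sum_{t=1}^Tf^t(X),\qquad \mathrm{ALG}=\mathbb E\sum_{t=1}^Tf^t(X^t).$$

The *$\alpha$-regret* is $\alpha\,\mathrm{OPT}-\mathrm{ALG}$.

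**Definition 2.2.** A *$Q$-query learner* is a randomized learner that makes at most $Q$ oracle calls in total. It may know $T$ and may query any revealed function at any subset of $V$.

A polynomial-time randomized learner in the sense of [18] is a $\mathrm{poly}(N,T)$-query learner.

## 3 Cloning and hiding

This section prepares two tools. The first realizes a submodular function as the restriction of an M♮-concave function to unions of blocks.

**Lemma 3.1** (Cloning). *Let $\rho:2^{[n]}\to\mathbb Z_{\ge0}$ be submodular, with $\rho(\emptyset)=\rho([n])=0$ and all marginal values in $[-n,n]$. Let $V=[n]\times\mathbb Z_{2n}$ and $V_A=A\times\mathbb Z_{2n}$. Then*

$$h_\rho(X)=\frac1{n^2}\min_{A\subseteq[n]}\bigl\{2\rho(A)+|X\triangle V_A|\bigr\}\tag{2}$$

*is M♮-concave, takes values in $[0,1]$, and satisfies $h_\rho(V_B)=2\rho(B)/n^2$ for all $B\subseteq[n]$.*

*Proof.* Let
$$r(X)=\min_A\{\rho(A)+n|A|+|X\setminus V_A|\}.$$
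This function is integer-valued, nonnegative and monotone, and $A=\emptyset$ gives $r(X)\le|X|$. Suppose $A$ and $A'$ attain the minimum for $X$ and $X'$. Use $A\cup A'$ for $X\cup X'$ and $A\cap A'$ for $X\cap X'$. Then (1) and the submodularity of $\rho$ show that $r$ is submodular. Thus $r$ is a matroid rank function.

Since $|X\triangle V_A|=2|X\setminus V_A|+2n|A|-|X|$, we have $n^2h_\rho(X)=2r(X)-|X|$. Hence $h_\rho$ is M♮-concave.

Clearly $h_\rho\ge0$. Taking $A=\emptyset$ and $A=[n]$ gives $n^2h_\rho(X)\le\min\{|X|,2n^2-|X|\}\le n^2$. Finally, the bound on the marginal values gives $2\rho(A)+2n|A\triangle B|\ge2\rho(B)$, with equality at $A=B$. ∎

The second tool is the standard indistinguishability argument, adapted to the online setting. Let $z$ be a random *secret* and $\xi$ an independent random index, both with finite range. Suppose we have M♮-concave functions $f_{z,\xi}:2^V\to[0,1]$, together with M♮-concave *reference* functions $f_{\bot,\xi}:2^V\to[0,1]$ that do not involve $z$.

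**Lemma 3.2** (Hiding). *Assume the following.*

- *(a) For each $z$, some $X_z\in\mathcal X$ satisfies $f_{z,\xi}(X_z)\ge v$ for all $\xi$.*
- *(b) Every $X\in\mathcal X$ satisfies $\mathbb E_\xi f_{\bot,\xi}(X)\le s$.*
- *(c) Every $X\subseteq V$ satisfies $\Pr_z[f_{z,\xi}(X)\ne f_{\bot,\xi}(X)\text{ for some }\xi]\le\eta$.*

*Then, for every $T$ and every $Q$-query learner, some sequence $f^t=f_{z,\xi_t}$ has $\mathrm{OPT}\ge vT$ and $\mathrm{ALG}\le(s+(Q+1)\eta)T$.*

*Proof.* Draw $z,\xi_1,\dots,\xi_T$ independently. Run the learner with the same random bits on the real sequence $(f_{z,\xi_t})_t$ and on the reference sequence $(f_{\bot,\xi_t})_t$. In the reference run, the action of round $t$ is independent of $\xi_t$. Its expected reward is therefore at most $s$, by (b).

Fix $t$ and condition on everything except $z$. This determines the reference run. By (c), with probability at least $1-(Q+1)\eta$, the real and reference functions agree on all sets queried in that run and on its action in round $t$. In this event, induction over the queries shows that the two runs coincide, and they earn the same reward in round $t$.

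Rewards lie in $[0,1]$, so the expected real reward is at most $s+(Q+1)\eta$ in each round. Sum over $t$, and fix $z,\xi_1,\dots,\xi_T$ for which the expected total is at most its average. Condition (a) gives the bound on OPT. ∎

## 4 Hardness of approximate no-regret learning

This section proves our main theorem, for $\mathcal X=2^V$.

**Theorem 4.1.** *Fix $\varepsilon\in(0,1)$ and let $N$ be sufficiently large. For every $T\ge1$ and every $\exp(\varepsilon^2\sqrt N/10)$-query learner, there are M♮-concave functions $f^1,\dots,f^T:2^V\to[0,1]$ such that*

$$\mathrm{OPT}\ge(1-\varepsilon)T\qquad\text{and}\qquad\mathrm{ALG}\le\bigl(\sqrt{2/3}+\varepsilon\bigr)T.$$

The following consequence contains [18, Theorem 5.2] as the case where $\alpha=1$ and $P$ is a polynomial.

**Corollary 4.2.** *Let $\alpha>\sqrt{2/3}$ and $c>0$ be constants, and let $P(N)=\exp(o(\sqrt N))$. No learner with $P(N)\,\mathrm{poly}(T)$ queries per round has $\alpha$-regret at most $P(N)\,T^{1-c}$.*

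*Proof.* Choose $\varepsilon$ so that $\delta=\alpha(1-\varepsilon)-\sqrt{2/3}-\varepsilon>0$, and let $T=\lceil(2P(N)/\delta)^{1/c}\rceil$. Such a learner makes $\exp(o(\sqrt N))$ queries in total and has $\alpha$-regret at most $\delta T/2$. Theorem 4.1 forces $\alpha$-regret at least $\delta T$. ∎

### 4.1 Proof of Theorem 4.1

Let $n$ be the largest even integer with $2n^2\le N$. We work on $V=[n]\times\mathbb Z_{2n}$ and let all functions ignore the remaining elements. Call $\{i\}\times\mathbb Z_{2n}$ *block* $i$. For $i\le n/2$, pair block $i$ with block $i+n/2$.

**The hidden function.** The secret is $z\in\{\pm1\}^n$, where $z_1,\dots,z_{n/2}$ are independent uniform signs and $z_{i+n/2}=-z_i$. Let $Z=\{i:z_i=1\}$, $z(A)=\sum_{i\in A}z_i$, and $D=\lfloor\varepsilon n/2\rfloor\ge1$. Following [13], define

$$\rho_\bot(A)=|A|(n-|A|),\qquad \rho_z(A)=\rho_\bot(A)+\bigl(|z(A)|-D\bigr)_+^2.$$

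Let $h_\bot$ and $h_z$ be the corresponding functions (2).

**Lemma 4.3.** *The functions $h_\bot$ and $h_z$ are M♮-concave with values in $[0,1]$, and $h_z(V_Z)\ge1-\varepsilon$. Every $X\subseteq V$ satisfies*
$$\Pr_z[h_z(X)\ne h_\bot(X)]\le2\exp(-D^2/n).$$

*Proof.* For distinct $i,j\notin A$, consider the mixed difference
$$\rho(A+i+j)-\rho(A+i)-\rho(A+j)+\rho(A).$$
For $\rho_\bot$, it equals $-2$. The second differences of $u\mapsto(|u|-D)_+^2$ lie in $[0,2]$, so the extra term of $\rho_z$ contributes at most $2$. Thus both functions are submodular.

Both vanish at $\emptyset$ and $[n]$, because $z([n])=0$. Both equal $n-1$ on singletons and their complements, because $D\ge1$. By submodularity, all marginal values lie in $[-(n-1),n-1]$. Lemma 3.1 therefore applies, and it gives

$$h_z(V_Z)=\frac2{n^2}\Bigl(\frac{n^2}4+\Bigl(\frac n2-D\Bigr)^2\Bigr)\ge1-\frac{2D}n\ge1-\varepsilon.$$

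Now fix $X$ and a minimizer $A$ in (2) for $\rho_\bot$. This choice does not depend on $z$. Since $\rho_z\ge\rho_\bot$, we have $h_z(X)=h_\bot(X)$ whenever $|z(A)|\le D$. The variable $z(A)$ is a sum of at most $n/2$ independent signs, so Hoeffding's inequality completes the proof. ∎

**The cut functions.** For $a\in\mathbb Z_{2n}$, match $(i,j)$ with $(i+n/2,j+a)$ for all $i\le n/2$ and $j\in\mathbb Z_{2n}$. Let $g_a(X)$ be the fraction of these $n^2$ edges with exactly one end in $X$. By Section 2.1, $g_a$ is M♮-concave. Since $Z$ contains exactly one block of each pair, $g_a(V_Z)=1$.

The next lemma is the core of the proof. It shows that no set does well on both the cuts and the reference function.

**Lemma 4.4.** *Let $\lambda=1/\sqrt6$, and let $a$ be uniform in $\mathbb Z_{2n}$. Every $X\subseteq V$ satisfies*
$$\lambda\,h_\bot(X)+(1-\lambda)\,\mathbb E_a\,g_a(X)\le\sqrt{2/3}.$$

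*Proof.* Define $\beta_i\in[-1,1]$ so that $X$ contains a $(1+\beta_i)/2$ fraction of block $i$. A random edge of a random matching joins independent uniform elements of two paired blocks. Hence

$$\mathbb E_a\,g_a(X)=\frac2n\sum_{i\le n/2}\frac{1-\beta_i\beta_{i+n/2}}2\ \le\ \frac12+\frac1{2n}\sum_{i=1}^n\beta_i^2.\tag{3}$$

For $A\subseteq[n]$, put $\sigma_i=1$ if $i\in A$ and $\sigma_i=-1$ otherwise. Then $|X\triangle V_A|=n\sum_i(1-\beta_i\sigma_i)$. We use the random set $A=\{i:\beta_i>u\}$, with $u$ uniform in $[-1,1]$. It satisfies

$$\mathbb E\,\sigma_i=\beta_i,\qquad\mathbb E\,\rho_\bot(A)=\frac12\sum_{i<j}|\beta_i-\beta_j|.$$

The minimum in (2) is at most the expectation over $A$, so

$$h_\bot(X)\le1-\frac1n\sum_i\beta_i^2+\frac1{n^2}\sum_{i<j}|\beta_i-\beta_j|.\tag{4}$$

The right-hand sides of (3) and (4) are symmetric in the $\beta_i$, so we may sort them as $\beta_1\le\dots\le\beta_n$. The last term of (4) then equals $\frac1n\sum_i\beta_iu_i$, where $u_i=(2i-1-n)/n$.

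Put $\kappa=3-1/\lambda=3-\sqrt6\in(0,1)$. Combining (3) and (4) gives

$$\lambda h_\bot(X)+(1-\lambda)\mathbb E_ag_a(X)\le\frac{1+\lambda}2+\frac\lambda n\sum_i\Bigl(\beta_iu_i-\frac\kappa2\beta_i^2\Bigr)\le\frac{1+\lambda}2+\frac\lambda n\sum_i\Psi(u_i),$$

where

$$\Psi(u)=\max_{|\beta|\le1}\Bigl(\beta u-\frac\kappa2\beta^2\Bigr)=\begin{cases}u^2/(2\kappa)&\text{if }|u|\le\kappa,\\ |u|-\kappa/2&\text{otherwise.}\end{cases}$$

The function $\Psi$ is even and convex, and the $u_i$ are the midpoints of $n$ equal subintervals of $[-1,1]$. By Jensen's inequality,

$$\frac1n\sum_i\Psi(u_i)\le\int_0^1\Psi(u)\,du=\frac12-\frac\kappa2+\frac{\kappa^2}6=\frac12-\frac1{2\lambda}+\frac1{6\lambda^2}.$$

The total is therefore at most $\lambda+1/(6\lambda)=\sqrt{2/3}$. ∎

*Proof of Theorem 4.1.* With probability $\lambda$, let $f_{z,\xi}=h_z$ and $f_{\bot,\xi}=h_\bot$. Otherwise, let both equal $g_a$ for a uniform $a$. By Lemmas 4.3 and 4.4, the conditions of Lemma 3.2 hold with

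$$X_z=V_Z,\qquad v=1-\varepsilon,\qquad s=\sqrt{2/3},\qquad\eta=2\exp(-D^2/n).$$

We have $D^2/n=(1-o(1))\,\varepsilon^2\sqrt N/(4\sqrt2)$ and $4\sqrt2<10$. Hence $(Q+1)\eta\le\varepsilon$ for $Q=\exp(\varepsilon^2\sqrt N/10)$ and large $N$. ∎

**Remark 4.5.** The adversary's oracles run in polynomial time, as the model of [18] requires. To evaluate $h_z$, enumerate the values of $|A\cap Z|$ and $|A\setminus Z|$, and on each side choose the blocks that contain the most elements of $X$.

## 5 Exponential hardness with three functions

Multiplicative weights over all subsets [14] achieves $O(\sqrt{NT})$ regret with $2^N$ queries per round. This section shows that an exponent linear in $N$ is necessary even for approximate regret.

**Theorem 5.1.** *There is a constant $\gamma>0$ with the following property for infinitely many $N$. For every $T\ge1$ and every $2^{\gamma N}$-query learner, there is a sequence with at most three distinct M♮-concave functions $2^V\to[0,1]$ such that $\mathrm{OPT}=T$ and $\mathrm{ALG}\le(1-\gamma)T$.*

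### 5.1 Proof of Theorem 5.1

We use local constraints to force every good action close to a codeword, and a hidden matroid to penalize all codewords but one.

**Proposition 5.2** ([19, Theorem 1]; see also [8]). *There are constants $w\in\mathbb N$ and $\delta\in(0,1)$ such that, for infinitely many $n$, some binary matrix $H$ with $n$ columns has the following properties. Its rows are nonzero, and each row and column has at most $w$ ones. Its kernel $\mathcal C\subseteq\mathbb F_2^n$ has size at least $2^{\delta n}$ and minimum distance at least $\delta n$. Every $y\in\mathbb F_2^n$ satisfies $|Hy|\ge\delta\operatorname{dist}(y,\mathcal C)$, where $|\cdot|$ is Hamming weight.*

In [19], the two sides of the last inequality are divided by the numbers of rows and columns, respectively. The form above follows because the Singleton bound forces $\Omega(n)$ rows.

**The hidden matroid.** Let $\Lambda=[n]\times\{0,1\}$ and $\ell=\lfloor\delta n/2\rfloor$. For $c\in\mathcal C$, let $\Lambda_c=\{(i,c_i):i\in[n]\}$. Distinct codewords satisfy $|\Lambda_c\cap\Lambda_{c'}|\le n-2\ell$. For $\mathcal D\subseteq\mathcal C$ and $Y\subseteq\Lambda$, define

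$$r_{\mathcal D}(Y)=\min\Bigl\{|Y|,\ n,\ \min_{c\in\mathcal D}\bigl(n-\ell+|Y\setminus\Lambda_c|\bigr)\Bigr\}.$$

Write $r_\bot=r_{\mathcal C}$ and $r_z=r_{\mathcal C\setminus\{z\}}$. These define elementary split matroids [4], and we verify the properties we need.

**Lemma 5.3.** *Each $r_{\mathcal D}$ is the rank function of a matroid of rank $n$. We have $r_z(\Lambda_z)=n$, and $r_\bot(\Lambda_c)=n-\ell$ for all $c\in\mathcal C$. For each $Y$, at most one $z$ has $r_z(Y)\ne r_\bot(Y)$.*

*Proof.* Among the rank axioms, only submodularity needs an argument. Write $r_{\mathcal D}(Y)=\min_P\{b(P)+|Y\setminus P|\}$, where $P$ ranges over $\emptyset$, $\Lambda$ and the sets $\Lambda_c$ with $c\in\mathcal D$. The costs $b(P)$ are $0$, $n$ and $n-\ell$, respectively.

Let $P$ and $P'$ be minimizers for $Y$ and $Y'$. If they are nested, (1) gives the submodular inequality. Otherwise $b(P)+b(P')=2n-2\ell\ge n+|P\cap P'|$, and (1) gives

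$$r_{\mathcal D}(Y)+r_{\mathcal D}(Y')\ge n+|Y\cap Y'|\ge r_{\mathcal D}(Y\cup Y')+r_{\mathcal D}(Y\cap Y').$$

The stated rank values follow from the definition and from $|\Lambda_z\setminus\Lambda_c|\ge2\ell$ for $c\ne z$.

If $r_z(Y)\ne r_\bot(Y)$, then $n-\ell+|Y\setminus\Lambda_z|<\min\{|Y|,n\}$. That is, $|Y\cap\Lambda_z|>n-\ell$ and $|Y\setminus\Lambda_z|<\ell$. Two distinct such codewords would have $|\Lambda_z\cap\Lambda_{z'}|>n-2\ell$, which is impossible. ∎

**The local constraints.** Let $U$ consist of $\Lambda$ and all pairs $(a,\sigma)$, where $a$ is a row of $H$ and $\sigma$ is an even-weight assignment to its support. Let $\mathcal E$ be the following indexed family of subsets of $U$:

- $E_i=\{(i,0),(i,1)\}$, for each $i\in[n]$;
- $E_a$, the set of all pairs $(a,\sigma)$, for each row $a$;
- $E_{a,i}=\{(i,0)\}\cup\{(a,\sigma):\sigma_i=1\}$, for each row $a$ and each $i$ in its support.

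Each element of $U$ lies in at most $w+1$ members of $\mathcal E$. For $c\in\mathcal C$, let $U_c$ consist of $\Lambda_c$ and the pairs $(a,\sigma)$ in which $\sigma$ is the restriction of $c$. Then $U_c$ meets every member of $\mathcal E$ exactly once.

**The three matroids.** The ground set $V$ has two elements $u_E^+$ and $u_E^-$ for each $E\in\mathcal E\cup\{\Lambda\}$ and each $u\in E$. Thus $N=\Theta(n)$. Write $E^+=\{u_E^+:u\in E\}$ and identify $\Lambda^+$ with $\Lambda$. For each $u$, order the sets $E$ containing $u$ cyclically. By a *class* we mean a direct summand that is a uniform matroid of rank one.

- $M_1$ is the direct sum of the classes $E^+$ for $E\in\mathcal E$, the hidden matroid on $\Lambda^+$, and the uniform matroid of rank $N/2-|\mathcal E|-n$ on the minus elements.
- $M_2$ is the direct sum of the classes $\{u_E^+,u_E^-\}$.
- $M_3$ is the direct sum of the classes $\{u_E^-,u_{E'}^+\}$, where $E'$ follows $E$ in the order of $u$.

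The set $X_z=\{u_E^+:u\in U_z\}\cup\{u_E^-:u\notin U_z\}$ meets every class exactly once, and it meets $\Lambda^+$ in $\Lambda_z$. It has $N/2$ elements, of which $N/2-|\mathcal E|-n$ are minus elements. So the uniform matroid above is well defined, and $X_z$ is a common base when the hidden matroid is $r_z$.

**Lemma 5.4.** *There is a constant $\gamma_0>0$ such that, for large $n$ and the hidden matroid $r_\bot$, every $X\subseteq V$ satisfies*
$$\Delta:=d_{M_1}(X)+d_{M_2}(X)+d_{M_3}(X)\ge3\gamma_0N.$$

*Proof.* Say that a class *fails* if $X$ does not meet it exactly once. Distance to a base is additive over direct sums, so at most $\Delta$ classes fail. If none of the classes of $u$ in $M_2$ and $M_3$ fails, then $X$ contains all plus copies of $u$ or none of them.

Call $E\in\mathcal E$ *bad* if $E^+$ fails, or if some $u\in E$ has a failing class in $M_2$ or $M_3$. At most $(w+1)\Delta$ members of $\mathcal E$ are bad.

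Let $Y=X\cap\Lambda^+$, and define $y\in\mathbb F_2^n$ by setting $y_i=1$ exactly when $(i,1)\in Y$. If $E_i$ is not bad, then $Y\cap E_i=\{(i,y_i)\}$.

Consider a row $a$ such that none of $E_a$, $E_i$, $E_{a,i}$ is bad, for $i$ in its support. Then $X$ contains the plus copies of exactly one pair $(a,\sigma)$, and the sets $E_{a,i}$ force $\sigma_i=y_i$. So $y$ satisfies row $a$. Each member of $\mathcal E$ is involved in this way with at most $w$ rows, whence $|Hy|\le w(w+1)\Delta$.

By Proposition 5.2, a codeword $c$ nearest to $y$ satisfies

$$|Y\triangle\Lambda_c|\le2(w+1)\Delta+2\operatorname{dist}(y,\mathcal C)\le C\Delta,\qquad C=2(w+1)(1+w/\delta).$$

By Lemma 5.3, $\Lambda_c$ is at distance $2\ell$ from the bases of $r_\bot$. The set $Y$ is at distance at most $\Delta$ from them. Hence $\Delta\ge2\ell/(C+1)=\Omega(N)$. ∎

*Proof of Theorem 5.1.* Let $z$ be uniform in $\mathcal C$ and $\xi$ uniform in $\{1,2,3\}$. Define $f_{z,\xi}$ and $f_{\bot,\xi}$ as $1-d_{M_\xi}/N$, using the hidden matroids $r_z$ and $r_\bot$, respectively. Lemma 3.2 applies with $v=1$, $s=1-\gamma_0$ and $\eta=2^{-\delta n}$. Choose a constant $\gamma\in(0,\gamma_0/2]$ with $\gamma N\le\delta n/2$. Then $(2^{\gamma N}+1)\eta\le\gamma_0/2$ for large $n$. ∎

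## 6 Hardness for gross substitute valuations

The functions used so far are not monotone. This section considers monotone functions under the constraint $|X|\le K$.

**Theorem 6.1.** *Fix $\varepsilon>0$ and $a\ge1$. For infinitely many $N$, there is a budget $K$ with the following property. For every $T\ge1$ and every $2^{(\log N)^a}$-query learner, some sequence of monotone M♮-concave functions $2^V\to[0,1]$ has $\mathrm{OPT}=T$ and $\mathrm{ALG}\le\bigl(\frac e{e+1}+\varepsilon\bigr)T$.*

### 6.1 Proof of Theorem 6.1

A *cube* is a three-dimensional affine subspace of $\mathbb F_q^m$. A *table* assigns to every cube a polynomial of degree at most $d$ on it. Its *agreement* is the probability that two independent uniform cubes through a uniform point $x$ receive polynomials with the same value at $x$. We need only the following qualitative form of the cube-versus-cube theorem.

**Proposition 6.2** ([6]). *For every $d$ and $\zeta>0$, there is $\gamma>0$ such that the following holds for all sufficiently large primes $q$ and all $m\ge3$. If a table has agreement at least $\zeta$, then some polynomial of degree at most $d$ on $\mathbb F_q^m$ coincides with the table on at least a $2\gamma$ fraction of the cubes.*

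It suffices to prove the theorem with $5\varepsilon$ in place of $\varepsilon$, for $\varepsilon<1$. Fix an integer $d>a$ and set

$$k=\lceil1/\varepsilon\rceil,\qquad L=\lceil k/\varepsilon\rceil,\qquad\zeta=\varepsilon/(4k^2L^2).$$

Take $\gamma$ from Proposition 6.2, and put $b=\varepsilon\gamma/4$ and $\tau=\lceil2/b\rceil$. Fix a prime $q$ that is sufficiently large in terms of these constants, and in particular has $\tau d/q\le b/2$. Only $m$ tends to infinity.

Let $K$ be the number of cubes. Let $V$ be the set of pairs $(C,P)$, where $P$ is a polynomial of degree at most $d$ on the cube $C$. Let $\mathcal C$ be the set of polynomials of degree at most $d$ on $\mathbb F_q^m$. Then $\log N=\Theta(m)$ and $\log|\mathcal C|=\Theta(m^d)$.

For $c\in\mathcal C$, put $B_c=\{(C,c|_C):C\text{ a cube}\}$, and write $B_J=\bigcup_{c\in J}B_c$. The Schwartz–Zippel lemma gives $|B_c\cap B_{c'}|\le(d/q)K$ for $c\ne c'$. Consequently, for constants $\mu,\nu>0$ and sufficiently large $q$,

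$$|X|\le\mu K\quad\Longrightarrow\quad\#\{c:|X\cap B_c|\ge\nu K\}\le2\mu/\nu.\tag{5}$$

Indeed, by inclusion–exclusion, $\lceil2\mu/\nu\rceil$ such sets would cover more than $\mu K$ elements of $X$. We use (5) only for $(\mu,\nu)=(1,\gamma)$ and $(\tau+1,b/2)$.

**The hidden valuation.** Let $R=\lceil bK\rceil$. In the manner of [3], define, for $\mathcal D\subseteq\mathcal C$,

$$\phi(X,J)=|X\cup B_J|-|J|(K-R),\qquad r_{\mathcal D}(X)=\min\Bigl\{K,\ \min_{J\subseteq\mathcal D,\,|J|\le\tau}\phi(X,J)\Bigr\}.$$

Again write $r_\bot=r_{\mathcal C}$ and $r_z=r_{\mathcal C\setminus\{z\}}$.

**Lemma 6.3.** *Each $r_{\mathcal D}$ is a matroid rank function, and $r_z(B_z)=K$. For each $X\subseteq V$, at most $4(\tau+1)/b$ choices of $z$ have $r_z(X)\ne r_\bot(X)$.*

*Proof.* For $|J|\le2\tau$, inclusion–exclusion gives

$$\phi(X,J)\ge|X\setminus B_J|+|J|\bigl(R-\tau dK/q\bigr)\ge|X\setminus B_J|+|J|\,bK/2.\tag{6}$$

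Thus $r_{\mathcal D}\ge0$. It is also integer-valued, monotone and at most $|X|$. Moreover,

$$\phi(X,J)+\phi(X',J')\ge\phi(X\cup X',J\cup J')+\phi(X\cap X',J\cap J').$$

If $\tau<|J\cup J'|\le2\tau$, the first term on the right is at least $K$ by (6). This proves submodularity when $r_{\mathcal D}(X)$ and $r_{\mathcal D}(X')$ are both below $K$. If one of them equals $K$, monotonicity suffices.

For $z\notin J$, we have $|B_z\setminus B_J|\ge K-|J|dK/q$. So (6) gives $r_z(B_z)=K$.

Suppose $r_z(X)\ne r_\bot(X)$. Then $r_\bot(X)=\phi(X,J)<K$ for some $J\ni z$ with $|J|\le\tau$, and

$$0>\phi(X,J)-\phi(X,J-z)=R-|B_z\cap(X\cup B_{J-z})|.$$

Hence $|X\cap B_z|\ge bK/2$. Also $|X|\le(\tau+1)K$ by (6). Now apply (5). ∎

**The unit-demand valuations.** Draw a uniform point $x$, independent uniform cubes $C_1,\dots,C_k$ through $x$, and a uniform map $\psi:\mathbb F_q\to[k]$. Let $g(X)=1$ if $X$ contains some $(C_j,P)$ with $\psi(P(x))=j$, and let $g(X)=0$ otherwise. This is a matroid rank function. We always have $g(B_c)=1$, as is seen by taking $j=\psi(c(x))$.

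**Lemma 6.4.** *For large $m$ and every $X$ with $|X|\le K$, there is $y\in[0,1]$ such that*
$$r_\bot(X)/K\le y+\varepsilon\qquad\text{and}\qquad\mathbb E\,g(X)\le1-y/e+4\varepsilon.$$

*Proof.* Let $J=\{c:|X\cap B_c|\ge\gamma K\}$. By (5), $|J|\le2/\gamma\le\tau$. Put $X_1=X\cap B_J$, $X_2=X\setminus B_J$ and $y=1-|X_1|/K$. Then

$$r_\bot(X)\le\phi(X,J)\le|X_2|+|J|R\le(y+\varepsilon)K.$$

For the second bound, delete from $X_1$ and $X_2$ all elements on cubes that carry more than $L$ elements of $X$. At most a $1/L$ fraction of the cubes is affected, so $\mathbb E\,g$ drops by at most $k/L\le\varepsilon$. From now on, $X$, $X_1$ and $X_2$ denote the pruned sets.

An *entry* is a pair $(j,P)$ with $(C_j,P)\in X$. A *collision* occurs if two distinct entries, at least one of them from $X_2$, have the same value $P(x)$. We bound its probability in three cases.

**Case 1: the entries have the same $j$.** Given $C_j$, the point $x$ is uniform in it. By Schwartz–Zippel, this case has probability at most $kL^2d/q$.

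**Case 2: one entry is from $X_1$.** Then an entry $(j,P)$ from $X_2$ has $P(x)=c(x)$ for some $c\in J$, although $P\ne c|_{C_j}$. This has probability at most $kL|J|d/q$.

**Case 3: both entries are from $X_2$, with $j\ne j'$.** Let $p$ be the probability of this case for fixed $j,j'$. Build a random table, independently over cubes. A cube that carries elements of $X_2$ receives one of their polynomials uniformly at random. Any other cube receives a uniformly random polynomial. The expected agreement of this table is at least $p/L^2$.

Each $c\in\mathcal C$ matches the table on fewer than $\gamma K$ cubes of the first kind, because $|X_2\cap B_c|<\gamma K$. For $q\ge2/\gamma$, Hoeffding's inequality shows that $c$ matches at least $\gamma K$ cubes of the second kind with probability at most $\exp(-\gamma^2K/2)$. Since $K\ge q^{m-3}$ and $\log|\mathcal C|=O(m^d)$, a union bound applies. By Proposition 6.2, the agreement is below $\zeta$ with probability $1-o(1)$. This case therefore has probability at most $k^2p\le\varepsilon/4+o(1)$.

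For large $q$ and $m$, a collision thus has probability at most $\varepsilon$.

Let $n_1(C)$ and $n_2(C)$ count the elements of $X_1$ and $X_2$ on $C$. Fix $x,C_1,\dots,C_k$ with no collision. The entries from $X_2$ then use values of $\psi$ that are independent of each other and of those used by $X_1$. With a union bound over the entries from $X_1$,

$$\Pr_\psi[g(X)=0]\ge\Bigl(1-\frac1k\sum_jn_1(C_j)\Bigr)\Bigl(1-\frac1k\Bigr)^{\sum_jn_2(C_j)}.\tag{7}$$

For a uniform cube $C$ through $x$, let $u_x=\mathbb E\,n_1(C)$, $v_x=\mathbb E\,n_2(C)$ and $M_x=\mathbb E(1-1/k)^{n_2(C)}$. Given $x$, the cubes are independent, so the right-hand side of (7) has mean at least $M_x^{k-1}(M_x-u_x)$. Bernoulli's inequality gives $M_x\ge1-v_x/k$, and Jensen's inequality gives $M_x^{k-1}\ge e^{-v_x}$. The right-hand side of (7) never exceeds $1$, so

$$\Pr[g(X)=0\mid x]+\Pr[\text{collision}\mid x]\ \ge\ \Phi(u_x,v_x),\qquad\Phi(u,v)=e^{-v}(1-u-v/k)_+.$$

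Finally, $u_x$ and $v_x$ are concentrated. Two distinct random points of a random cube form a uniform pair of distinct points. Hence averaging a mean-zero function of points over cubes multiplies its mean square by at most $q^{-3}$. The adjoint operator obeys the same bound on mean-zero functions. So $u_x$ and $v_x$ have variance at most $L^2q^{-3}$.

Their means are at most $1-y$ and $y$. On $u,v\ge0$, the function $\Phi$ is nonincreasing, $1$-Lipschitz in $u$ and $2$-Lipschitz in $v$. Therefore

$$\Pr[g(X)=0]\ge\Phi(1-y,y)-3Lq^{-3/2}-\varepsilon\ge y/e-3\varepsilon.$$

Adding the pruning error $\varepsilon$ proves the lemma. ∎

*Proof of Theorem 6.1.* Let $z$ be uniform in $\mathcal C$. With probability $e/(e+1)$, let both $f_{z,\xi}$ and $f_{\bot,\xi}$ be a random $g$. Otherwise, let them be $r_z/K$ and $r_\bot/K$. Condition (a) of Lemma 3.2 holds with $X_z=B_z$ and $v=1$. By Lemma 6.4, the expected reference reward of a feasible set is at most

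$$\frac e{e+1}\Bigl(1-\frac ye\Bigr)+\frac y{e+1}+4\varepsilon=\frac e{e+1}+4\varepsilon.$$

By Lemma 6.3, we may take $\eta=O(1/|\mathcal C|)=2^{-\Omega((\log N)^d)}$. Since $d>a$, we have $(Q+1)\eta\le\varepsilon$ for $Q=2^{(\log N)^a}$ and large $m$. ∎

## 7 Conclusion and discussion

We have strengthened the hardness theorem of Oki and Sakaue from exact regret to every ratio above $\sqrt{2/3}$. We have also shown that some constant-factor loss persists up to $2^{\Omega(N)}$ queries.

All our hard sequences arise by drawing functions independently from a fixed distribution, so the bounds also hold for i.i.d. M♮-concave rewards. This is consistent with the stochastic algorithms of [18], which require the *mean* reward to be M♮-concave. A bandit learner makes only one query per round. Theorems 4.1 and 5.1 therefore give it linear approximate regret up to horizons $\exp(\Omega(\sqrt N))$ and $2^{\Omega(N)}$, respectively, regardless of its computing power.

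We do not claim that either explicit ratio is tight. In the unconstrained setting, the best ratio attainable in polynomial time lies between $1/2$ and $\sqrt{2/3}$, and we leave its value open. The square root in the exponent of Theorem 4.1 comes from using $2n$ clones per element. It would be interesting to obtain the same ratio against $2^{\Omega(N)}$ queries.

## References

[1] *Settling the approximability of k-set packing, k-dimensional matching, and k-matroid intersection.* arXiv:2612.07662, 2026, Section 11.

[2] *Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.* arXiv:2612.35578, 2026, Appendix D.

[3] M.-F. Balcan and N. J. A. Harvey. Submodular functions: Learnability, structure, and optimization. *SIAM J. Comput.*, 2018.

[4] K. Bérczi, T. Király, T. Schwarcz, Y. Yamaguchi, and Y. Yokoi. Hypergraph characterization of split matroids. *J. Combin. Theory Ser. A*, 2023.

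[5] K. Bérczi and T. Schwarcz. Complexity of packing common bases in matroids. *Math. Program.*, 2021.

[6] A. Bhangale, I. Dinur, and I. Livni Navon. Cube vs. cube low degree test. *ITCS*, 2017.

[7] J. Brakensiek, N. Huang, A. Potechin, and U. Zwick. Separating MAX 2-AND, MAX DI-CUT and MAX CUT. *FOCS*, 2023.

[8] I. Dinur, S. Evra, R. Livne, A. Lubotzky, and S. Mozes. Locally testable codes with constant rate, distance, and locality. *STOC*, 2022.

[9] I. Doron-Arad, A. Kulik, and H. Shachnai. You (almost) can't beat brute force for 3-matroid intersection. arXiv:2412.02217, 2024.

[11] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

[12] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[13] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.

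[14] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. System Sci.*, 1997.

[15] J. Håstad. Some optimal inapproximability results. *J. ACM*, 2001.

[16] T. Helgason. Aspects of the theory of hypermatroids. In *Hypergraph Seminar*, Lecture Notes in Mathematics 411, 1974.

[17] K. Murota. *Discrete Convex Analysis.* SIAM, 2003.

[18] T. Oki and S. Sakaue. No-regret M♮-concave function maximization: Stochastic bandit algorithms and hardness of adversarial full-information setting. arXiv:2405.12439, 2024.

[19] P. Panteleev and G. Kalachev. Asymptotically good quantum and locally testable classical LDPC codes. *STOC*, 2022. arXiv:2111.03654.

[20] T. Roughgarden and J. R. Wang. An optimal learning algorithm for online unconstrained submodular maximization. *COLT*, 2018.

[21] A. Shioura. Matroid rank functions and discrete concavity. *Japan J. Indust. Appl. Math.*, 2012.

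[22] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.
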